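# Reflected Local Recursions for Round-Optimal Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang and Wang proved that their algorithm FedRecu has error $o(1/K)$ after $K$ rounds on smooth convex losses with arbitrary heterogeneity. We improve this result under the same assumptions. Our first algorithm takes two local gradient steps, stores two vectors per client and uploads one vector per round. Its iterates converge, and its last-iterate error is $o(1/K^2)$. Its worst-case constant can be made arbitrarily close to half that of the optimized gradient method, which is the best deterministic method without local updates. Our second algorithm takes three local gradient steps and has error at most $\frac{LR^2}{2}\sin^2\frac{\pi}{4K+2}$, where $L$ is the smoothness constant and $R$ is the initial distance to a solution. For an even number of clients in high dimension, no algorithm can guarantee less than $\frac{LR^2}{2}\tan^2\frac{\pi}{4K+6}$, even with randomization, unrestricted messages and any finite budget of local gradient or proximal queries. The round complexity of this problem class is therefore determined to within one round, and the minimax error is $(\pi^2/32+o(1))LR^2/K^2$.

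## 1 Introduction

Federated learning trains a shared model on data held by separate clients (McMahan et al., 2017). Communication is often its main cost, so clients take several local steps between exchanges with the server. On heterogeneous data, these steps pull the local models toward different minimizers. SCAFFOLD (Karimireddy et al., 2020), FedLin (Mitra et al., 2021) and Scaffnew (Mishchenko et al., 2022) correct this client drift with auxiliary variables.

FedRecu (Liu et al., 2026a) corrects it with a recursion on two consecutive local models. The main theorem of that paper gives last-iterate error $o(1/K)$ for smooth convex losses, with $\tau$ local steps of size at most $8/(13\tau L)$. Liu et al. (2026b) obtain the same order by sharing gradients.

A stronger benchmark uses no local steps at all. A server that runs the optimized gradient method (OGM) of Kim & Fessler (2016) on averaged gradients guarantees $(1+o(1))LR^2/K^2$. Drori (2017) proved that this is exactly optimal for deterministic methods with one query per round. To our knowledge, it is the best published worst-case guarantee for the federated problem as well. Local computation cannot improve the order $1/K^2$ (Arjevani & Shamir, 2015; Patel et al., 2024), but these lower bounds do not determine how many rounds it can save.

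We answer this question to within one round. Our contributions are the following.

- **Faster Convergence with Fewer Messages.** Algorithm 1 improves the $o(1/K)$ rate of FedRecu to $o(1/K^2)$, and its iterates converge. It needs the same client memory and half the messages. Its worst-case bound is asymptotically below Drori's barrier (Theorem 1).
- **Optimal Constant with Three Local Steps.** Algorithm 2 improves the bound of OGM by the asymptotic factor $32/\pi^2\approx3.24$. It solves no local subproblem (Theorem 2).
- **Both Guarantees Together.** A combination of the two algorithms needs no horizon, has rate $o(1/K^2)$, and has a worst-case constant arbitrarily close to $\pi^2/32$ (Corollary 1).
- **Matching Lower Bound.** For an even number of clients, no algorithm can save more than one round over Algorithm 2 (Theorem 3 and Corollary 2).

## 2 Preliminaries

**Notations.** Capital letters such as $U=(u_1,\dots,u_N)$ denote stacked client vectors in $\mathcal H=(\mathbb R^n)^N$, with inner product $\langle U,V\rangle=\frac1N\sum_i\langle u_i,v_i\rangle$. We identify $x\in\mathbb R^n$ with $(x,\dots,x)\in\mathcal H$, which preserves norms. The mean $\bar U=\frac1N\sum_iu_i$ and the deviation $\tilde U=U-\bar U$ are orthogonal components of $U$.

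### 2.1 Problem Setting

The $N$ clients seek to solve

$$\min_{x\in\mathbb R^n}f(x)=\frac1N\sum_{i=1}^Nf_i(x).\tag{1}$$

We use exactly the hypotheses of Theorem 1 of Liu et al. (2026a).

**Assumption 1.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The set $\mathcal X^*$ of minimizers of $f$ is nonempty.*

Gradients are exact, and all clients take part in every round. We write $f^*=\min f$ and let $R\ge\operatorname{dist}(x_0,\mathcal X^*)$, where $x_0$ is the common starting point. A *round* consists of local computation, one upload and one broadcast.

## 3 Main Results

Section 3.1 explains the local update, and Section 3.2 states the algorithms. Sections 3.3 and 3.4 give the upper and lower bounds.

### 3.1 Reflection-Based Mechanism

In round $k$, client $i$ holds its previous local model $v_{i,k-1}$ and the broadcast model $y_k$. Given a stepsize $\alpha$ and a parameter $t_k\ge1$, it computes

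$$u_{i,k}=y_k+\Big(1-\frac1{t_k}\Big)\big(y_k-\alpha\nabla f_i(y_k)-v_{i,k-1}\big),\qquad v_{i,k}=u_{i,k}-\alpha\nabla f_i(u_{i,k}).\tag{2}$$

The previous local model supplies the drift correction. If $y_k=x^*\in\mathcal X^*$ and $v_{i,k-1}=x^*-\alpha\nabla f_i(x^*)$, then (2) leaves every local model unchanged, and their mean is $x^*$.

The analysis follows a stacked vector that equals $t_ky_k-(t_k-1)V_{k-1}$ before the local steps and $t_kV_k-(t_k-1)y_k$ after them. Communication preserves its mean and reverses the sign of its deviation, possibly with damping.

**Remark 1.** Reflection about the mean is the communication step of Peaceman–Rachford splitting, which FedSplit applies to federated learning (Pathak & Wainwright, 2020). FedSplit computes or approximates a proximal point on each client. We show that two or three explicit gradient steps yield, with no error term, the inequality that our analysis would need from an exact proximal step.

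### 3.2 Algorithm Descriptions

---

**Algorithm 1** (two local steps, no horizon)

**Initialization:** choose $\alpha>0$ and $\omega\in(0,1]$. Set $t_k=1+\omega(k-1)$ and $y_1=v_{i,0}=x_0$.

**For** $k=1,2,\dots$:

1. Each client computes $v_{i,k}$ by (2) and uploads it.
2. The server sets $x_k=\frac1N\sum_iv_{i,k}$ and broadcasts
$$y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-y_k).\tag{3}$$

---

The second algorithm is tuned to a horizon $K\ge1$. Put $\theta=\pi/(4K+2)$ and $A_0=0$. For $1\le k\le K$, define

$$A_k=\frac{2\sin^2k\theta}{\sin^2\theta},\qquad a_k=A_k-A_{k-1}=\frac{2\sin((2k-1)\theta)}{\sin\theta},$$

$$\mu_k=\frac{\cos((2k+1)\theta)}{\cos((2k-1)\theta)},\qquad\nu_k=\frac{4\cos\theta\,\sin^2k\theta}{\cos((2k-1)\theta)}.$$

The local steps of round $k\ge2$ use the following coefficients, whose dependence on $k$ we suppress:

$$\rho=\frac{\sqrt{A_{k-1}}}{\sqrt{A_{k-1}}+\sqrt{A_k}},\qquad\sigma=\frac{1-\rho}{2},$$

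$$(c_1,c_2,c_3)=a_k\big(\rho^2,\ \sigma(1+2\rho),\ \sigma\big),\qquad(d_1,d_2,d_3)=\frac{a_k^2}{2}\big(\rho^2,\sigma,\sigma\big).$$

Finally, let $B_j=A_{k-1}+\sum_{l\le j}c_l$. Since $c_1+c_2+c_3=a_k$, we have $B_0=A_{k-1}$ and $B_3=A_k$.

---

**Algorithm 2** (three local steps, horizon $K$)

**Initialization:** set $\alpha=1/L$ and $v_{i,0}=z_{i,0}=z_0=x_0$.

**For** $k=1,\dots,K$:

1. If $k=1$, client $i$ sets $v_{i,1}=x_0-\alpha\nabla f_i(x_0)$. Otherwise it sets $v^0=v_{i,k-1}$ and $g^0=g^{-1}=0$, and computes for $j=1,2,3$
$$\begin{aligned}u^j&=v^{j-1}+\frac{c_j}{d_j}(z_{i,k-1}-v^{j-1})-2\rho(g^{j-1}-g^{j-2}),\\ g^j&=\alpha\nabla f_i(u^j),\\ v^j&=v^{j-1}+\frac{d_j}{B_j}(u^j-g^j-v^{j-1}).\end{aligned}\tag{4}$$
It then sets $v_{i,k}=v^3$.
2. Client $i$ uploads $v_{i,k}$ and sets $\hat z_{i,k}=\frac2{a_k}(A_kv_{i,k}-A_{k-1}v_{i,k-1})-z_{i,k-1}$.
3. The server sets $x_k=\frac1N\sum_iv_{i,k}$ and $z_k=\frac2{a_k}(A_kx_k-A_{k-1}x_{k-1})-z_{k-1}$. It broadcasts $m_k=(1+\mu_k)z_k+\nu_kx_k$.
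4. Client $i$ sets $z_{i,k}=m_k-\mu_k\hat z_{i,k}-\nu_kv_{i,k}$.

**Output:** $x^{\rm out}=(1-\sin\theta)x_K+(\sin\theta)z_K$.

---

### 3.3 Convergence Analysis

**Theorem 1 (Two Local Steps).** *Let Assumptions 1 and 2 hold, and let $0<\alpha\le1/L$. For every $x^*\in\mathcal X^*$ and $K\ge1$, Algorithm 1 satisfies*

$$f(x_K)-f^*\le\frac{\|x_0-x^*\|^2}{2\alpha\,(1+\omega(K-1))^2},\qquad\|x_K-x^*\|\le\|x_0-x^*\|.$$

*If $\omega<1$, then $x_K$ converges to a point of $\mathcal X^*$, and*

$$\lim_{K\to\infty}K^2\big(f(x_K)-f^*\big)=\lim_{K\to\infty}K^2\big(f(y_K)-f^*\big)=0.$$

*Proof.* See Appendix B. □

For $\alpha=1/L$ and $1/\sqrt2<\omega<1$, Algorithm 1 thus has rate $o(1/K^2)$ on each problem and a worst-case leading constant $1/(2\omega^2)<1$.

**Theorem 2 (Three Local Steps).** *Under Assumptions 1 and 2, for all $N,n,K\ge1$, Algorithm 2 satisfies*

$$f(x^{\rm out})-f^*\le\frac{LR^2}{2}\sin^2\frac{\pi}{4K+2}\le\frac{\pi^2LR^2}{32\,(K+\frac12)^2}.$$

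*Proof.* See Appendix D. □

The horizon can be removed at an arbitrarily small cost in the constant.

**Corollary 1.** *Fix $\eta\in(0,1)$ and let $J=2+\log(1/\eta)/\log(1+\eta)$. There is a horizon-free algorithm in which each client evaluates at most $2+3J$ gradients and uploads at most $1+J$ vectors per round, with the following property. Under Assumptions 1 and 2, its output after each round $K\ge1$ satisfies*

$$f(x^{\rm out}_K)-f^*\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{\pi^2LR^2}{32K^2},$$

*and $K^2(f(x_K^{\rm out})-f^*)\to0$.*

*Proof.* See Appendix D. □

### 3.4 Lower Bound Analysis

A *$K$-round algorithm with budget $\tau$* is any measurable, possibly randomized, procedure of the following kind. In each round, client $i$ makes at most $\tau$ adaptive queries $(x,\lambda)$ with $\lambda>0$. It receives $f_i(x)$, $\nabla f_i(x)$ and $\operatorname{prox}_{\lambda f_i}(x)$. At the end of the round, all information is shared with everyone. After round $K$, the procedure outputs an arbitrary point $x^{\rm out}$.

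**Theorem 3 (Lower Bound).** *Let $N$ be even, $K\ge0$, $\tau\ge1$ and $L,R>0$. There is $n_0=n_0(N,K,\tau)$ such that the following holds for $n\ge n_0$. For every $K$-round algorithm with budget $\tau$, there are losses satisfying Assumptions 1 and 2, with $\operatorname{dist}(x_0,\mathcal X^*)\le R$, for which*

$$\mathbb E[f(x^{\rm out})]-f^*\ge\frac{LR^2}{2}\tan^2\frac{\pi}{4K+6}.$$

*Proof.* See Appendix F. □

**Corollary 2 (Round Complexity).** *Let $N$ be even and $0<\epsilon<LR^2/2$. The smallest number of rounds that guarantees expected error at most $\epsilon$ in all dimensions, with some dimension-independent budget $\tau$, is $K_\epsilon$ or $K_\epsilon-1$, where*

$$K_\epsilon=\left\lceil\frac{\pi}{4\arcsin\sqrt{2\epsilon/(LR^2)}}-\frac12\right\rceil.$$

*Proof.* The integer $K_\epsilon$ is the smallest $K$ with $\frac{LR^2}2\sin^2\frac\pi{4K+2}\le\epsilon$, so Theorem 2 shows that it suffices. If $K\le K_\epsilon-2$, the bound of Theorem 3 exceeds $\frac{LR^2}2\sin^2\frac\pi{4(K+1)+2}>\epsilon$. □

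**Remark 2.** For odd $N\ge3$, giving one client the zero loss yields Theorem 3 with an extra factor $(N-1)/N$. The hard instance depends on $K$, so the theorem is consistent with an $o(1/K^2)$ rate on each fixed problem.

## 4 Comparisons with Existing Works

**Table 1.** Guarantees under Assumptions 1 and 2. The constant $c$ refers to a worst-case error of $(c+o(1))LR^2/K^2$.

| Method | Gradients per client and round | Worst case | Rate on a fixed problem |
|---|---|---|---|
| FedRecu (Liu et al., 2026a) | $\tau$ per local period | $O(1/K)$ | $o(1/K)$ |
| Nesterov's method, tuned as in Attouch & Peypouquet (2016) | 1 | $c\ge1$ | $o(1/K^2)$ |
| OGM (Kim & Fessler, 2016) | 1 | $c=1$ | $O(1/K^2)$ |
| **Algorithm 1**, $\alpha=1/L$, $\omega<1$ | 2 | $c=1/(2\omega^2)$ | $o(1/K^2)$ |
| **Algorithm 2** | 3 | $c=\pi^2/32$ | fixed horizon |
| **Corollary 1** | at most $2+3J$ | $c=\pi^2/32+O(\eta)$ | $o(1/K^2)$ |
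| **Lower bound**, $N$ even | any finite budget | $c\ge\pi^2/32$ | – |

### 4.1 Memory, Communication and Stepsize

For $\tau\ge2$, FedRecu makes two separate one-vector exchanges per local period. Each of our algorithms makes one. Under the counting convention of Liu et al. (2026a), which excludes gradients, Algorithm 1 stores two vectors per client, as FedRecu does. Algorithm 2 keeps two vectors between rounds and a constant number during a round.

With two local steps, the stepsize bound of Liu et al. (2026a) is $4/(13L)$. Theorem 1 allows $1/L$.

### 4.2 Convergence Rates

Define $\vartheta_0=1$, $\vartheta_j=\frac12\big(1+\sqrt{1+4\vartheta_{j-1}^2}\big)$ for $0<j<K$, and $\vartheta_K=\frac12\big(1+\sqrt{1+8\vartheta_{K-1}^2}\big)$. Drori (2017) proved that, for $n\ge K+1$, the minimax error of deterministic methods with $K$ first-order queries is $LR^2/(2\vartheta_K^2)$. Taking identical clients shows that this bound applies to every deterministic federated method that queries one common point per round.

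Algorithm 2 beats it already at $K=2$, as Table 2 shows. At high accuracy it needs a fraction $\pi/\sqrt{32}\approx0.555$ of the rounds of OGM.

**Table 2.** $LR^2$ divided by the error bound. Larger is better.

| $K$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| OGM | 8.0 | 16.2 | 53.8 | 159.1 | 525.1 |
| Algorithm 2 | 8.0 | 20.9 | 98.7 | 358.1 | 1363.2 |
| Limit from Theorem 3 | 18.9 | 38.4 | 135.7 | 427.5 | 1497.4 |

The methods of Kovalev et al. (2022) and Jiang et al. (2024) can be faster when the client Hessians are similar, which we do not assume. FedSplit treats general convex losses by regularization and loses logarithmic factors. Wang & Wang (2026) use computed worst-case bounds to show that local steps help the DIGing algorithm on strongly convex losses.

### 4.3 Proof Techniques

The upper bounds use the quantity $f(x)-\|\nabla f(x)\|^2/(2L)$, familiar from performance estimation and analyses of OGM (Drori & Teboulle, 2014; Park et al., 2023). We interpret it through the Moreau envelope (Moreau, 1965). The target inequality of Lemma 3 is that of the accelerated proximal point method of Güler (1992). Related accelerated splitting methods appear in Patrinos et al. (2014) and Jang et al. (2023).

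Slowing the momentum schedule to obtain iterate convergence and a little-$o$ rate is due to Chambolle & Dossal (2015) and Attouch & Peypouquet (2016). The last step of our convergence proof is the argument of Opial (1967).

The lower bound splits a chain between two groups of clients, as in Arjevani & Shamir (2015). It hides the chain by a random rotation, as in Woodworth & Srebro (2016).

The new ingredients are the local recursions (2) and (4), the planar potential for the client deviations, and the non-quadratic chain that matches the upper bound.

## 5 Conclusion

Under the assumptions of the FedRecu theorem, two local steps give an $o(1/K^2)$ rate with a worst-case constant below that of every deterministic method without local updates. For an even number of clients, three local steps are optimal to within one round. Our results are theoretical and concern exact gradients with full participation. We do not settle the remaining one-round gap, the sharp constant for odd $N$, or the best constant achievable with two local steps.

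## A Supporting Lemmas for the Proof of Theorem 1

Define $F(U)=\frac\alpha N\sum_if_i(u_i)$ on $\mathcal H$. Its gradient is $\nabla F(U)=(\alpha\nabla f_i(u_i))_i$, so $F$ is convex and $1$-smooth when $\alpha\le1/L$. For $x\in\mathbb R^n$ we have $F(x)=\alpha f(x)$. For $x^*\in\mathcal X^*$, the vector $\nabla F(x^*)$ has mean zero. Let

$$\Phi(V)=\sup_{U\in\mathcal H}\Big\{F(U)+\langle\nabla F(U),V-U\rangle+\tfrac12\|\nabla F(U)\|^2\Big\}.$$

This function is convex, with values in $(-\infty,+\infty]$. Below, a term with coefficient zero is understood to be absent.

**Lemma 1.** *For all $U,V\in\mathcal H$, with $G=\nabla F(U)$,*

$$\Phi(U-G)=F(U)-\tfrac12\|G\|^2,\tag{5}$$
$$\Phi(U-G)\le\Phi(V)+\langle G,U-G-V\rangle,\tag{6}$$
$$F(U)\le\Phi(V)+\tfrac12\|U-V\|^2.\tag{7}$$

*Proof.* For any $U'$, with $G'=\nabla F(U')$, convexity and $1$-smoothness give (Nesterov, 2004, Theorem 2.1.5)

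$$F(U')+\langle G',U-U'\rangle\le F(U)-\tfrac12\|G-G'\|^2.$$

Adding $\frac12\|G'\|^2-\langle G',G\rangle$ shows that every term in the supremum defining $\Phi(U-G)$ is at most $F(U)-\frac12\|G\|^2$. Equality holds at $U'=U$, which proves (5).

The definition of $\Phi$ gives $F(U)\le\Phi(V)+\langle G,U-V\rangle-\frac12\|G\|^2$. Together with (5), this is (6). Young's inequality then gives (7). □

For Algorithm 1, put $z_0=x_0$. For $k\ge1$, define

$$b_k=2t_k-1,\qquad z_k=t_kx_k-(t_k-1)y_k,\qquad E_k=\Phi(V_k)+\tfrac12\|\tilde V_k\|^2,$$
$$G_k=\frac{(t_k-1)\nabla F(y_k)+t_k\nabla F(U_k)}{b_k}.$$

By (5), $E_k$ is finite. By (7), $F(x_k)\le E_k$. The server update (3) and the initialization give

$$z_{k-1}=t_ky_k-(t_k-1)x_{k-1}\qquad(k\ge1).\tag{8}$$

**Lemma 2.** *For $k\ge1$, we have $z_k=z_{k-1}-b_k\bar G_k$. Moreover, for every $x\in\mathbb R^n$,*

$$t_k^2E_k+\tfrac12\|z_k-x\|^2+\tfrac{b_k}2\|G_k-\nabla F(x)\|^2\le(t_k-1)^2E_{k-1}+b_kF(x)+\tfrac12\|z_{k-1}-x\|^2.\tag{9}$$

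*Proof.* Write $t=t_k$, $b=b_k$, $G=G_k$, $G'=\nabla F(y_k)$ and $G''=\nabla F(U_k)$. Set $Y=y_k-G'$ and $Z=ty_k-(t-1)V_{k-1}$. The update (2) gives

$$tY-(t-1)V_{k-1}=Z-tG',\qquad tV_k-(t-1)Y=Z-tG''.\tag{10}$$

Let $H=\nabla F(x)$ and $P=x-H$. Apply (6) at $U_k$, comparing with $Y$ and $P$ with weights $t(t-1)$ and $t$. Apply it also at $y_k$, comparing with $V_{k-1}$ and $P$ with weights $(t-1)^2$ and $t-1$. By (10), we obtain

$$\begin{aligned}t^2\Phi(V_k)&\le t(t-1)\Phi(Y)+t\Phi(P)+t\langle G'',Z-tG''-P\rangle,\\ t(t-1)\Phi(Y)&\le(t-1)^2\Phi(V_{k-1})+(t-1)\Phi(P)+(t-1)\langle G',Z-tG'-P\rangle.\end{aligned}$$

Convexity gives $(t-1)\|G'\|^2+t\|G''\|^2\ge b\|G\|^2$. Adding the two inequalities therefore yields

$$t^2\Phi(V_k)\le(t-1)^2\Phi(V_{k-1})+b\Phi(P)+b\langle G,Z-P\rangle-tb\|G\|^2.$$

By (5), $\Phi(P)+\langle G,H\rangle=F(x)+\frac12\|G\|^2-\frac12\|G-H\|^2$. Since $tb-b/2=b^2/2$, it follows that

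$$t^2\Phi(V_k)+\tfrac12\|Z-bG-x\|^2+\tfrac b2\|G-H\|^2\le(t-1)^2\Phi(V_{k-1})+bF(x)+\tfrac12\|Z-x\|^2.$$

By (8), $Z$ has mean $z_{k-1}$ and deviation $-(t-1)\tilde V_{k-1}$. By (10), $Z-bG=tV_k-(t-1)y_k$, which has mean $z_k$ and deviation $t\tilde V_k$. Taking means proves the first claim. Splitting the two squared distances into mean and deviation proves (9). □

## B Proof of Theorem 1

**Step 1: the uniform bounds.** Fix $x^*\in\mathcal X^*$ and define

$$\Delta_k=E_k-F(x^*)\ge\alpha(f(x_k)-f^*)\ge0,\qquad\mathcal L_k=t_k^2\Delta_k+\tfrac12\|z_k-x^*\|^2.$$

Use (9) with $x=x^*$. For $k=1$, it gives $\mathcal L_1\le\frac12\|x_0-x^*\|^2$. For $k\ge2$, we have $\|G_k-\nabla F(x^*)\|\ge\|\bar G_k\|$ and

$$t_{k-1}^2-(t_k-1)^2=(1-\omega)(t_{k-1}+t_k-1)\ge(1-\omega)t_{k-1}.$$

Hence

$$\mathcal L_k+(1-\omega)t_{k-1}\Delta_{k-1}+\tfrac{b_k}2\|\bar G_k\|^2\le\mathcal L_{k-1}.\tag{11}$$

This proves the error bound and shows that $\|z_k-x^*\|\le\|x_0-x^*\|$. By (8), $y_k$ is a convex combination of $x_{k-1}$ and $z_{k-1}$. By the definition of $z_k$, the point $x_k$ is a convex combination of $y_k$ and $z_k$. Induction gives the distance bound.

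**Step 2: the little-$o$ rate.** Let $\omega<1$. Summing (11) gives

$$\sum_kt_k\Delta_k<\infty,\qquad\sum_kb_k\|\bar G_k\|^2<\infty.\tag{12}$$

Define $Q_k=t_k^2\Delta_k+\frac12\|z_k-x_k\|^2$. For $k\ge2$, use (9) with $x=x_{k-1}$. Since $F(x_{k-1})\le E_{k-1}$ and $t_k^2-t_{k-1}^2\le3t_{k-1}$, we get

$$t_k^2\Delta_k+\tfrac12\|z_k-x_{k-1}\|^2\le Q_{k-1}+3t_{k-1}\Delta_{k-1}.\tag{13}$$

The definition of $z_k$, equation (8) and Lemma 2 give

$$\begin{aligned}z_k-x_k&=(t_k-1)(x_k-y_k),\\ z_k-x_{k-1}&=t_k(x_k-y_k)+(y_k-x_{k-1}),\\ b_k\bar G_k&=(t_k-1)(y_k-x_{k-1})-t_k(x_k-y_k).\end{aligned}$$

With $\gamma_k=(1-1/t_k)^2=1-b_k/t_k^2$, these identities imply

$$z_k-x_k=\gamma_k(z_k-x_{k-1})-(1-\gamma_k)(t_k-1)\bar G_k.$$

By convexity, $\|z_k-x_k\|^2\le\gamma_k\|z_k-x_{k-1}\|^2+b_k\|\bar G_k\|^2$. Combining this with (13) gives

$$Q_k\le\gamma_kQ_{k-1}+\delta_k,\qquad\delta_k=3t_{k-1}\Delta_{k-1}+b_k\Delta_k+\tfrac{b_k}2\|\bar G_k\|^2.$$

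The sequence $\delta_k$ is summable by (12). Since $\sum_k1/t_k=\infty$, we have $\prod_{k>m}\gamma_k=0$ for every $m$. Thus $\limsup_kQ_k\le\sum_{k>m}\delta_k$ for every $m\ge1$, so $Q_k\to0$. In particular, $f(x_k)-f^*=o(1/k^2)$ and $z_k-x_k\to0$.

Next, $y_{k+1}-x_k=(z_k-x_k)/t_{k+1}=o(1/k)$. Smoothness and $\|\nabla f(x_k)\|^2\le2L(f(x_k)-f^*)$ give

$$f(y_{k+1})-f^*\le2(f(x_k)-f^*)+L\|y_{k+1}-x_k\|^2=o(1/k^2).$$

**Step 3: convergence of the iterates.** By (11), $\mathcal L_k$ converges for every $x^*\in\mathcal X^*$. Since $Q_k\to0$, so does $\|x_k-x^*\|$. The bounded sequence $x_k$ has a cluster point, which is a minimizer because $f(x_k)\to f^*$. Taking this point as $x^*$ gives $\|x_k-x^*\|\to0$. □

## C Supporting Lemmas for the Proof of Theorem 2

From here on, $x_k$, $z_k$, $V_k$, $Z_k$ and $\hat Z_k$ refer to Algorithm 2, and $\alpha=1/L$.

**Lemma 3.** *For each $1\le k\le K$, there is $G_k\in\mathcal H$ such that*

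$$A_kV_k=A_{k-1}V_{k-1}+a_kZ_{k-1}-\tfrac{a_k^2}2G_k\tag{14}$$

*and, for every $P\in\mathcal H$,*

$$A_k\Phi(V_k)\le A_{k-1}\Phi(V_{k-1})+a_k\Phi(P)+a_k\langle G_k,Z_{k-1}-P\rangle-\tfrac{a_k^2}2\|G_k\|^2.\tag{15}$$

*Proof.* For $k=1$, we have $A_1=a_1=2$. Take $G_1=\nabla F(x_0)$ and use (6). Now let $k\ge2$.

We first show that

$$0<c_j\le d_j\le B_j\qquad(j=1,2,3).\tag{16}$$

Put $p=\sqrt{A_{k-1}}$, $q=\sqrt{A_k}$ and $M=a_k^2/2$. Then $a_k=q^2-p^2$, $\rho=p/(p+q)$ and $\sigma=q/(2(p+q))$. The identity $\sin^2(x+y)=\sin^2x+\sin^2y+2\sin x\sin y\cos(x+y)$ gives

$$M=p^2+q^2+2pq\cos((2k-1)\theta)\in\big[p^2+q^2,\ (p+q)^2\big].$$

Also $q\le2p$, because $\sin k\theta\le\sin((k-1)\theta)+\sin\theta$. Hence

$$a_k\le a_k(1+2\rho)=(q-p)(q+3p)\le p^2+q^2\le M,$$

which gives $c_j\le d_j$. Next, $d_1=M\rho^2\le p^2\le B_1$. Finally, $(M+a_k)\sigma\le2q(p+q)\sigma=q^2$, so

$$d_2=d_3=M\sigma\le q^2-a_k\sigma=B_2\le B_3.$$

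This proves (16).

Stack the vectors in (4), and write $J^j=G^j+2\rho(G^{j-1}-G^{j-2})$. Then

$$B_jV^j-B_{j-1}V^{j-1}=d_j(U^j-G^j)-(d_j-c_j)V^{j-1}=c_jZ_{k-1}-d_jJ^j.\tag{17}$$

By (16) and convexity,

$$B_j\Phi(V^j)\le(B_j-d_j)\Phi(V^{j-1})+d_j\Phi(U^j-G^j).$$

Apply (6) at $U^j$, comparing with $V^{j-1}$ and $P$ with weights $d_j-c_j$ and $c_j$. Using (17), we obtain

$$B_j\Phi(V^j)\le B_{j-1}\Phi(V^{j-1})+c_j\Phi(P)+c_j\langle G^j,Z_{k-1}-P\rangle-d_j\langle G^j,J^j\rangle.\tag{18}$$

Define $G_k=\rho^2G^1+\sigma(1+2\rho)G^2+\sigma G^3$. Then $\sum_jc_jG^j=a_kG_k$ and $\sum_jd_jJ^j=MG_k$. Summing (17) proves (14).

Comparing the six coefficients on each side, with $2\sigma=1-\rho$, verifies the identity

$$\begin{aligned}\frac1M\sum_jd_j\langle G^j,J^j\rangle&=\rho^2\|G^1\|^2+\sigma\|G^2\|^2+\sigma\|G^3\|^2\\&\quad+2\rho\sigma\big(\langle G^1,G^2\rangle+\langle G^2,G^3\rangle-\langle G^1,G^3\rangle\big)\\&=\|G_k\|^2+(1-\rho^2)\big\|\rho(G^1-G^2)+\tfrac12(G^2-G^3)\big\|^2.\end{aligned}$$

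The last term is nonnegative, so summing (18) proves (15). □

We describe the client deviations using the planar vectors

$$T_k=\frac{(\cos2k\theta,\ (-1)^k\sin2k\theta)}{\sin\theta},\qquad e_k=\big(-\sin\theta,\ (-1)^k\cos\theta\big).$$

Let $W=1/\sin^2\theta$, so that $\|T_k\|^2=W$ and $\|e_k\|=1$. The addition formulas give

$$T_k=T_{k-1}+a_ke_k,\qquad\langle T_k,e_k\rangle=\frac{a_k}2,\qquad\langle T_0,e_k\rangle=-1,\qquad\langle T_0,T_k\rangle=W-A_k.\tag{19}$$

They also give

$$\cos((2k-1)\theta)\,e_{k+1}+\cos((2k+1)\theta)\,e_k=-\sin2\theta\,\sin\theta\;T_k.$$

Equivalently,

$$e_{k+1}=-\mu_ke_k-\frac{\nu_k}{A_k}T_k.\tag{20}$$

For $e\in\mathbb R^2$, $G\in\mathcal H$ and $\Omega=(\Omega',\Omega'')\in\mathcal H^2$, write

$$e\otimes G=([e]_1G,[e]_2G),\qquad e\cdot\Omega=[e]_1\Omega'+[e]_2\Omega''.$$

We equip $\mathcal H^2$ with the product inner product. Then $\langle e\otimes G,\Omega\rangle=\langle G,e\cdot\Omega\rangle$ and $\|e\cdot\Omega\|\le\|e\|\|\Omega\|$. Define

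$$\Omega_k=\sum_{j=1}^ka_j\,e_j\otimes\tilde G_j.$$

**Lemma 4.** *For $0\le k\le K$,*

$$\bar Z_k=z_k,\qquad A_k\tilde V_k=-T_k\cdot\Omega_k,\qquad\tilde Z_k=-e_{k+1}\cdot\Omega_k.$$

*Moreover, $z_k=z_{k-1}-a_k\bar G_k$ for $k\ge1$.*

*Proof.* The claims hold for $k=0$. Suppose they hold for $k-1$. By (14), $\hat Z_k=Z_{k-1}-a_kG_k$. Steps 2 and 3 of the algorithm show that $\hat Z_k$ has mean $z_k$, so $z_k=z_{k-1}-a_k\bar G_k$. Step 4 then gives $\bar Z_k=z_k$.

Taking deviations in (14) and using (19) gives

$$A_k\tilde V_k=-(T_{k-1}+a_ke_k)\cdot\Omega_{k-1}-\tfrac{a_k^2}2\tilde G_k=-T_k\cdot\Omega_k.$$

The deviation of $\hat Z_k$ is $-e_k\cdot\Omega_{k-1}-a_k\tilde G_k=-e_k\cdot\Omega_k$. Step 4 and (20) therefore give

$$\tilde Z_k=\Big(\mu_ke_k+\frac{\nu_k}{A_k}T_k\Big)\cdot\Omega_k=-e_{k+1}\cdot\Omega_k.\qquad\square$$

## D Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Choose $x^*\in\mathcal X^*$ with $\|x_0-x^*\|\le R$. Put $H=\nabla F(x^*)$, which has mean zero, and $P=x^*-H$. Define

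$$\Xi_k=\Omega_k+T_0\otimes H,\qquad\mathcal L_k=A_k\big(\Phi(V_k)-\Phi(P)\big)+\tfrac12\|z_k-x^*\|^2+\tfrac12\|\Xi_k\|^2.$$

By Lemma 4 and $\langle T_0,e_k\rangle=-1$, the vector $Z_{k-1}-P$ has mean $z_{k-1}-x^*$ and deviation $-e_k\cdot\Xi_{k-1}$. We also have $z_k=z_{k-1}-a_k\bar G_k$ and $\Xi_k=\Xi_{k-1}+a_ke_k\otimes\tilde G_k$. Expanding the squares gives

$$a_k\langle G_k,Z_{k-1}-P\rangle-\tfrac{a_k^2}2\|G_k\|^2=\tfrac12\big(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2\big)+\tfrac12\big(\|\Xi_{k-1}\|^2-\|\Xi_k\|^2\big).$$

Thus (15) says that $\mathcal L_k\le\mathcal L_{k-1}$. Consequently,

$$\mathcal L_K\le\mathcal L_0\le\tfrac12R^2+\tfrac W2\|H\|^2.\tag{21}$$

Since $2K\theta=\pi/2-\theta$, we have $A_K=W(1-\cos2K\theta)=W-\sqrt W$. Hence $Wx^{\rm out}=A_Kx_K+\sqrt Wz_K$. By Lemma 4 and (19),

$$D:=Wx^{\rm out}-A_KV_K-\sqrt WP=\sqrt W(z_K-x^*)+T_K\cdot\Xi_K.$$

The last two terms are orthogonal, so $\|D\|^2\le W(\|z_K-x^*\|^2+\|\Xi_K\|^2)$.

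Let $G=\nabla F(x^{\rm out})$. Apply (6) at $x^{\rm out}$, comparing with $V_K$ and $P$ with weights $A_K$ and $\sqrt W$. Using (5) and Young's inequality, we obtain

$$\begin{aligned}W\big(F(x^{\rm out})-\Phi(P)\big)&\le A_K\big(\Phi(V_K)-\Phi(P)\big)+\langle G,D\rangle-\tfrac W2\|G\|^2\\&\le A_K\big(\Phi(V_K)-\Phi(P)\big)+\frac{\|D\|^2}{2W}\le\mathcal L_K.\end{aligned}$$

By (5), $\Phi(P)=F(x^*)-\frac12\|H\|^2$. The heterogeneity term $\frac W2\|H\|^2$ therefore cancels against the one in (21). What remains is $W(F(x^{\rm out})-F(x^*))\le R^2/2$. Since $F=f/L$ on $\mathbb R^n$ and $\sin\theta\le\theta$, the theorem follows. □

*Proof of Corollary 1.* Run Algorithm 1 with $\alpha=1/L$ and $\omega=1/2$, and call its iterates $x_k'$. For each distinct integer $m\in\{\lceil(1+\eta)^j\rceil:j\ge0\}$, put $s=\lfloor\eta m\rfloor$. During rounds $s+1,\dots,m$, also run a copy of Algorithm 2 from $x'_s$ with horizon $m-s$. The server includes $x'_s$ in its broadcast after round $s$. All active copies share the same communication rounds.

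A copy active in round $k$ has $k\le m<k/\eta$. At most one value of $m$ equals $k$, and every other value arises from a power $(1+\eta)^j\in(k,k/\eta)$. Hence at most $J$ copies are active, which gives the stated costs.

After round $K$, output the result of the copy with the largest $m\le K$. This value satisfies $m>K/(1+\eta)$, so its horizon is at least $K(1-\eta)/(1+\eta)$. Theorem 2 gives

$$f(x_K^{\rm out})-f^*\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{\pi^2L}{32K^2}\operatorname{dist}(x'_s,\mathcal X^*)^2.$$

By Theorem 1, the distance is at most $R$. It also tends to zero, because $s\to\infty$ as $K\to\infty$. □

## E Supporting Lemma for the Proof of Theorem 3

In Appendices E and F, let $d=K+1$ and $\theta=\pi/(4K+6)$. Put $s_j=\sin((2j+1)\theta)$ for $0\le j\le d$. For $1\le j\le d$, define the positive numbers

$$q_j=\sqrt{\frac{\sin\theta}{s_{j-1}s_j}},\qquad p_j=q_j\cos2j\theta,\qquad r_j=q_j\sin2j\theta\,\cot\theta.$$

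The addition formulas give

$$q_j(r_j-p_j)=\frac1{s_j},\qquad q_j(r_j+p_j)=\frac1{s_{j-1}},\qquad q_j^2-p_j^2=r_j^2\tan^2\theta.\tag{22}$$

They also give $2q_j^2\cos\theta=\cot((2j-1)\theta)-\cot((2j+1)\theta)$. Since $(2d+1)\theta=\pi/2$, summation yields

$$2\sum_{j=1}^dq_j^2=\frac1{s_0}.\tag{23}$$

For $1\le j<d$, let $\beta_j=(r_j-p_j,\ r_{j+1}+p_{j+1})\in\mathbb R^2$. By (22),

$$\langle(q_j,-q_{j+1}),\beta_j\rangle=0,\qquad\langle(p_j,-p_{j+1}),\beta_j\rangle=\frac{\cos2j\theta-\cos((2j+2)\theta)}{s_j}>0.\tag{24}$$

Fix $\varepsilon>0$, depending only on $K$, such that

$$\varepsilon(p_j+p_{j+1})\le\langle(p_j,-p_{j+1}),\beta_j\rangle\quad(1\le j<d),\qquad\varepsilon\le r_d-p_d,\qquad2\varepsilon\sum_{j=1}^dq_j\le\frac{q_d^2}4.\tag{25}$$

Given orthonormal vectors $w_1,\dots,w_d\in\mathbb R^n$, write $x^{(j)}=\langle w_j,x\rangle$. Define the closed convex sets

$$\begin{aligned}C_0&=\{x:x^{(1)}=r_1+p_1\},\\ C_j&=\big\{x:(x^{(j)},x^{(j+1)})\in\operatorname{conv}\big(\{\beta_j\}\cup[-\varepsilon,\varepsilon]^2\big)\big\}\qquad(1\le j<d),\\ C_d&=\{x:x^{(d)}\le r_d-p_d\}.\end{aligned}$$

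Put $x^*=\sum_jr_jw_j$ and $h=\sum_j(-1)^jp_jw_j$. Let $\mathbb B$ be the closed ball about the origin of radius $M=\|x^*\|+\|h\|$. For $g\in\{0,1\}$, set

$$S_g=\mathbb B\cap\bigcap_{j\equiv g\ (\mathrm{mod}\ 2)}C_j.$$

Split the clients into two equal groups, and give group $g$ the loss $\frac12\operatorname{dist}(x,S_g)^2$. For a nonempty closed convex set, this loss is convex and $1$-smooth. Its gradient is $x-\Pi_{S_g}(x)$, where $\Pi$ denotes projection.

**Lemma 5.** *The sets $S_0$ and $S_1$ are nonempty, and $x^*$ minimizes $f$. Let*

$$\Gamma=\tfrac12\|x^*\|^2\tan^2\theta+\tfrac18q_d^2,\qquad M'=M+\sqrt{\|h\|^2+2\Gamma}.$$

*Then $f(x)-f^*\ge\Gamma$ whenever $|x^{(d)}|\le\varepsilon$ or $\|x\|\ge M'$. The numbers $\Gamma$ and $M'$ depend only on $K$.*

*Proof.* Sets $C_j$ of equal parity constrain disjoint blocks of coordinates, so projection onto their intersection is computed block by block.

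By (25), $\beta_j$ maximizes $\langle(p_j,-p_{j+1}),\cdot\rangle$ over the planar set defining $C_j$. It is therefore the projection of $(r_j,r_{j+1})=\beta_j+(p_j,-p_{j+1})$ onto that set. For $C_0$ and $C_d$, the projected coordinates are $r_1+p_1$ and $r_d-p_d$.

Thus $x^*$ projects to $x^*-h$ on the even intersection and to $x^*+h$ on the odd intersection. Both points lie in $\mathbb B$, so they are also its projections onto $S_0$ and $S_1$. The two group gradients at $x^*$ are $h$ and $-h$. Hence $x^*$ is optimal, and

$$f^*=\tfrac12\|h\|^2=\tfrac12\sum_jp_j^2.$$

The block structure also gives $2f(x)\ge\sum_{j=0}^{d-1}\frac12\operatorname{dist}(x,C_j)^2$. We use the inequality $\frac12\|u\|^2\ge\langle\xi,u\rangle-\frac12\|\xi\|^2$. Take $\xi=-q_1w_1$ for $C_0$, and $\xi=q_jw_j-q_{j+1}w_{j+1}$ for $C_j$ with $1\le j<d$. By (22) and (24),

$$\begin{aligned}\tfrac12\operatorname{dist}(x,C_0)^2&\ge\frac1{s_0}-q_1x^{(1)}-\tfrac12q_1^2,\\ \tfrac12\operatorname{dist}(x,C_j)^2&\ge q_jx^{(j)}-q_{j+1}x^{(j+1)}-\varepsilon(q_j+q_{j+1})-\tfrac12(q_j^2+q_{j+1}^2).\end{aligned}$$

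The linear terms telescope to $-q_dx^{(d)}$. If $|x^{(d)}|\le\varepsilon$, then (23) and (25) give

$$2f(x)\ge\frac1{s_0}-\sum_jq_j^2+\frac{q_d^2}2-2\varepsilon\sum_jq_j\ge\sum_jq_j^2+\frac{q_d^2}4.$$

Subtracting $2f^*$ and using the last identity in (22) proves $f(x)-f^*\ge\Gamma$.

If $\|x\|\ge M'$, then $S_0,S_1\subseteq\mathbb B$ gives $f(x)\ge\frac12(\|x\|-M)^2\ge f^*+\Gamma$. □

## F Proof of Theorem 3

First take $L=1$, $x_0=0$ and $R=\|x^*\|$. Draw $(w_1,\dots,w_d)$ uniformly among orthonormal frames, independently of the algorithm's random seed.

For a client in group $g$, the query $(x,\lambda)$ and the projection $\Pi_{S_g}(x)$ determine the whole oracle answer. In particular, the proximal point is $x+\frac\lambda{1+\lambda}(\Pi_{S_g}(x)-x)$. We may therefore assume that the oracle returns the projection. By adding unused queries, we may also assume that each client makes exactly $\tau$ queries per round.

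**Step 1: a truncated run.** Consider an auxiliary run with the same seed, in which group $g$ receives in round $k$ the projection onto

$$S_g^k=\mathbb B\cap\bigcap_{j\le k-1,\ j\equiv g\ (\mathrm{mod}\ 2)}C_j\ \supseteq S_g.$$

Put $\ell(k,g)=k$ if $g\equiv k-1\pmod2$, and $\ell(k,g)=k-1$ otherwise. The set $S_g^k$ depends only on $w_1,\dots,w_{\ell(k,g)}$. Every constraint $C_j$ of $S_g$ omitted from $S_g^k$ has $j>\ell(k,g)$.

Clients do not interact within a round. By induction on $k$, all queries and answers of group $g$ in round $k$ of the auxiliary run are functions of the seed and $w_1,\dots,w_{\ell(k,g)}$. The output of this run is a function of the seed and $w_1,\dots,w_K$.

**Step 2: the remaining directions stay hidden.** Let $0\le\ell\le K$ and $\ell<j\le d$. Conditional on the seed and $w_1,\dots,w_\ell$, the vector $w_j$ is uniform on the unit sphere of a subspace of dimension at least $n-K$. If $y$ is determined by the conditioning variables, Markov's inequality gives

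$$\Pr\big(\|y\|\le M',\ |\langle w_j,y\rangle|>\varepsilon\big)\le\frac{M'^2}{\varepsilon^2(n-K)}.$$

Every auxiliary answer lies in $\mathbb B$, and $M\le M'$. Set

$$\delta_n=\frac{(NK\tau+1)\,d\,M'^2}{\varepsilon^2(n-K)}.$$

By a union bound, the following statements both hold with probability at least $1-\delta_n$:

- Every auxiliary answer $y$ to group $g$ in round $k$ satisfies $|y^{(j)}|\le\varepsilon$ for all $j>\ell(k,g)$.
- The auxiliary output $y$ satisfies $|y^{(d)}|\le\varepsilon$ or $\|y\|>M'$.

**Step 3: comparison with the true run.** On this event, each auxiliary answer satisfies all the omitted constraints, by their definitions and (25). It is the projection onto a superset of $S_g$ and belongs to $S_g$, so it equals the projection onto $S_g$. By induction over the queries, the true and auxiliary runs coincide.

Since the error is always nonnegative, Lemma 5 gives

$$\mathbb E[f(x^{\rm out})-f^*]\ge(1-\delta_n)\Gamma\ge\tfrac12\|x^*\|^2\tan^2\theta$$

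once $n$ is large enough in terms of $N$, $K$ and $\tau$. This expectation is over both the frame and the seed. Hence some fixed frame satisfies the same bound in expectation over the seed alone.

For general $L$, $R$ and $x_0$, replace each loss $f_i$ by

$$x\mapsto\frac{LR^2}{\|x^*\|^2}\,f_i\Big(\frac{\|x^*\|}{R}(x-x_0)\Big).$$

The new losses are convex and $L$-smooth, and their average has a minimizer at distance $R$ from $x_0$. Each query to a new loss can be simulated by one query to the original loss. All objective gaps are multiplied by $LR^2/\|x^*\|^2$, which proves the theorem. □
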